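\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\btau}{{\boldsymbol\tau}}
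\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bomega}{{\boldsymbol\omega}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary derivation of the spectral symbol of collocation matrices based on uniform hyperbolic and trigonometric B-splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Roman's theorem on the eigenvalue distribution of isogeometric collocation matrices. The basis consists of uniform hyperbolic or trigonometric B-splines of degree at least two and maximal smoothness, and the collocation points are the Greville abscissae. One argument covers nested and non-nested spaces in every dimension. We assume continuous principal coefficients, a $C^1$ geometry map with invertible Jacobian, and bounded lower-order coefficients and second derivatives of the map. The first-order coefficients and those second derivatives may in fact grow like the inverse distance to the boundary. The only spectral tools are Schur's triangular form, the Weierstrass theorem and dominated convergence.
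\end{abstract}

\section{Introduction}

Isogeometric collocation imposes a differential equation at finitely many points, and so it needs no quadrature \cite{ABHRS}. The price is a loss of symmetry: the matrices are in general not normal, even for a self-adjoint equation. Their eigenvalues nevertheless have an asymptotic distribution, described by a real function called the symbol. This was proved for polynomial B-splines by Donatelli, Garoni, Manni, Serra-Capizzano and Speleers \cite{DGMSS}, and for hyperbolic and trigonometric generalized B-splines (GB-splines) by Roman \cite{Roman}. Related results on GB-spline discretizations are in \cite{RMS,CGMS}.

In this paper we give an elementary proof of the distribution theorems of \cite{Roman}, which concern uniform knots, maximal smoothness, degrees $p\ge2$ and Greville collocation points. The two main theorems there, Theorems 6.2 and 6.13, and their versions with a geometry map, Theorems 6.9 and 6.16, are univariate. We obtain all four, with no additional hypothesis, in Theorem~\ref{th:1D}. The multivariate Theorems 7.1 and 7.2 are stated in \cite{Roman} without proof, and without the bounds on the advection coefficient and on the second derivatives of the geometry map that are used in one variable. We prove them in Theorem~\ref{th:mD}, for maps with invertible Jacobian, under a weakened form of those bounds. An example shows that the bounds cannot simply be left out.

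The established proofs of such results split the matrix into a Hermitian part and remainders, whose norms and ranks are then estimated. The Hermitian part is handled by a distribution theorem for locally Toeplitz matrices; the most economical form of this step is the theory of generalized locally Toeplitz sequences \cite{GLT}. The remainders are removed by a non-Hermitian perturbation theorem, either that of Golinskii and Serra-Capizzano \cite{GS}, whose proof uses majorization inequalities and Mergelyan's theorem, or its later strengthening in \cite{BS}. For nested spaces, \cite{Roman} also needs Fourier expansions of the symbols and a rate for their convergence to the polynomial ones.

None of these results is used here, and the matrix is never split. We check three properties of its entries: they are bounded and lie in a fixed band, they converge near every interior point of the domain, and the limiting stencil is even. These properties give the distribution in three short steps. The bound on the entries needs no explicit estimate, because after rescaling there are only finitely many shapes of GB-splines. Nested and non-nested spaces differ only in the limit of the rescaled phase.

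The ingredients of the three steps are classical. The computation of traces by closed paths is due to Kac, Murdock and Szeg\H{o} \cite{KMS}; see also \cite[Section 2]{BLM} and \cite[Section 1.1]{Shapiro}. Combining polynomial test functions with a localization of the spectrum is the strategy of Tilli \cite{Tilli} and of \cite[Theorems 2.2 and 3.4]{GS}, which is the closest earlier argument. The inequality we use for imaginary parts is Schur's \cite{Schur}, and the Frobenius norm serves a similar purpose in \cite{Kahan,BS}. Our contribution is to apply these ideas directly to the entries of the collocation matrix, which makes the intermediate theory unnecessary.

Section~\ref{sec:prel} contains the whole spectral argument. GB-splines are treated in Section~\ref{sec:GB}, and the cardinal ones and their symbols in Section~\ref{sec:symbols}. The univariate and multivariate theorems are proved in Sections~\ref{sec:1D} and~\ref{sec:mD}, and Section~\ref{sec:concl} concludes.

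\section{Preliminaries on spectral analysis}\label{sec:prel}

Let $\hat\Omega:=(0,1)^d$. For a bounded measurable function $u$ on $\hat\Omega\times[-\pi,\pi]^d$, we denote its mean value by
$$
\langle u\rangle:=\frac1{(2\pi)^d}\int_{\hat\Omega}\int_{[-\pi,\pi]^d}u(\bx,\btheta)\dd\btheta\dd\bx .
$$

\begin{definition}
Let $X_n$ be a matrix of size $d_n\to\infty$, with eigenvalues $\lambda_j(X_n)$ counted with multiplicity, and let $\sigma$ be measurable on $\hat\Omega\times[-\pi,\pi]^d$. We write $\{X_n\}\sim_\lambda\sigma$ if
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}F(\lambda_j(X_n))=\langle F(\sigma)\rangle
\end{equation}
for every continuous $F:\CC\to\CC$ with compact support.
\end{definition}

The rows and columns of our matrices are labelled by the multi-indices $\bi\in\prod_{\ell=1}^d\{1,\ldots,m_\ell\}$, where each $m_\ell=m_\ell(n)$ tends to infinity. Thus $d_n=m_1\cdots m_d$. Entries with an index outside this range are taken to be zero. For a sequence $\bi=\bi(n)$ and a point $\bx\in\hat\Omega$, the notation $\bi\rightsquigarrow\bx$ means that $i_\ell/m_\ell\to x_\ell$ for all $\ell$. It implies $\bi+\bk\rightsquigarrow\bx$ for each fixed $\bk\in\ZZ^d$.

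Suppose that the numbers $y_n(\bi)$ are uniformly bounded, and that $y_n(\bi)\to y(\bx)$ whenever $\bi\rightsquigarrow\bx$. Then, by dominated convergence,
\begin{equation}\label{eq:avg}
\frac1{d_n}\sum_{\bi}y_n(\bi)
=\int_{\hat\Omega}y_n\bigl(\lceil m_1x_1\rceil,\ldots,\lceil m_dx_d\rceil\bigr)\dd\bx
\longrightarrow\int_{\hat\Omega}y(\bx)\dd\bx .
\end{equation}

\begin{theorem}\label{th:band}
Let $X_n$ be real matrices labelled as above. Suppose that there are constants $C>0$, $w\in\NN$ and continuous functions $c_\bk:\hat\Omega\to\RR$, $\bk\in\ZZ^d$, such that
\begin{itemize}
\item[(i)] $|X_n(\bi,\bj)|\le C$ for all $n,\bi,\bj$, and $X_n(\bi,\bj)=0$ if $\|\bi-\bj\|_\infty>w$;
\item[(ii)] $X_n(\bi,\bi+\bk)\to c_\bk(\bx)$ for every $\bk$, whenever $\bi\rightsquigarrow\bx\in\hat\Omega$;
\item[(iii)] $c_{-\bk}=c_\bk$ for every $\bk$.
\end{itemize}
Then $\{X_n\}\sim_\lambda\sigma$, where $\sigma(\bx,\btheta):=\sum_\bk c_\bk(\bx)\e^{\ii\bk\cdot\btheta}$.
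\end{theorem}

\begin{proof}
All sums over $\bk$ may be restricted to $\|\bk\|_\infty\le w$. The number $R:=(2w+1)^dC$ bounds the absolute row sums of $X_n$, hence its eigenvalues. It also bounds $|\sigma|$, and $\sigma$ is real by (iii).

\emph{Step 1: polynomials.} For an integer $q\ge1$, the diagonal entry
$$
X_n^q(\bi,\bi)=\sum_{\bk_1+\cdots+\bk_q=\mathbf0}
X_n(\bi,\bi+\bk_1)\,X_n(\bi+\bk_1,\bi+\bk_1+\bk_2)\cdots X_n(\bi-\bk_q,\bi)
$$
is bounded by $R^q$. If $\bi\rightsquigarrow\bx$, then by (ii) it tends to
$$
\sum_{\bk_1+\cdots+\bk_q=\mathbf0}c_{\bk_1}(\bx)\cdots c_{\bk_q}(\bx)
=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\sigma(\bx,\btheta)^q\dd\btheta .
$$
By \eqref{eq:avg}, $d_n^{-1}\tr X_n^q\to\langle\sigma^q\rangle$. Hence \eqref{eq:distr} holds for every polynomial in the complex variable $z$.

\emph{Step 2: imaginary parts.} Write $X_n=UTU^*$ with $U$ unitary and $T$ triangular. The diagonal entries of $T-T^*=U^*(X_n-X_n^T)U$ are the numbers $2\ii\,\Im\lambda_j(X_n)$. Since the Frobenius norm is unitarily invariant,
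$$
\frac4{d_n}\sum_j\bigl(\Im\lambda_j(X_n)\bigr)^2
\le\frac1{d_n}\sum_\bi\sum_\bk\bigl(X_n(\bi,\bi+\bk)-X_n(\bi+\bk,\bi)\bigr)^2 .
$$
The inner sum is uniformly bounded, and for $\bi\rightsquigarrow\bx$ it tends to $\sum_\bk(c_\bk(\bx)-c_{-\bk}(\bx))^2=0$. By \eqref{eq:avg}, the right-hand side tends to zero.

\emph{Step 3: continuous functions.} Given $F$ and $\varepsilon>0$, the Weierstrass theorem provides a polynomial $P$ with $|F-P|<\varepsilon$ on $[-R,R]$. The part of the disc $|z|\le R$ on which $|F-P|\ge\varepsilon$ is compact and misses the real axis. So there is a constant $C_\varepsilon$ with
$$
|F(z)-P(z)|\le\varepsilon+C_\varepsilon(\Im z)^2,\qquad|z|\le R .
$$
Replacing $F$ by $P$ therefore changes the average in \eqref{eq:distr} by at most $\varepsilon+o(1)$, by Step 2, and changes $\langle F(\sigma)\rangle$ by at most $\varepsilon$. Step 1 and the arbitrariness of $\varepsilon$ finish the proof.
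\end{proof}

\section{GB-splines}\label{sec:GB}

The GB-splines of degree $p$ and phase $\mu>0$ have sections in
$$
\operatorname{span}\{1,x,\ldots,x^{p-2},\cosh\mu x,\sinh\mu x\}
\quad\text{or}\quad
\operatorname{span}\{1,x,\ldots,x^{p-2},\cos\mu x,\sin\mu x\}.
$$
On a mesh of width $1/n$ we use the variable $t=nx$, in which the knots are integers and the phase is $\omega=\mu/n$. In the hyperbolic case put $S(y):=\sinh(y)/y$ and $W:=[0,\infty)$. In the trigonometric case put $S(y):=\sin(y)/y$ and $W:=[0,\pi)$. In both cases $S$ is entire, with $S(0)=1$, and is positive on $W$. Hence
$$
v_\omega(t):=t\,S(\omega t)/S(\omega)
$$
is a $C^\infty$ function of $(\omega,t)\in W\times\RR$. For $\omega>0$ it equals $\sinh(\omega t)/\sinh\omega$ or $\sin(\omega t)/\sin\omega$. The value $\omega=0$ gives $v_0(t)=t$ and corresponds to polynomial B-splines.

\begin{definition}\label{def:GB}
Let $\omega\in W$, and let $\bs=(s_0,\ldots,s_{q+1})$ be integers with increments $s_{l+1}-s_l\in\{0,1\}$. The GB-spline $B^\omega_\bs$ of degree $q$ with knots $\bs$ is defined for $q=1$ by
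$$
B_\bs^\omega(t):=\begin{cases}
v_\omega(t-s_0),&s_0\le t<s_1,\\
v_\omega(s_2-t),&s_1\le t<s_2,\\
0,&\text{otherwise},
\end{cases}
$$
and for $q\ge2$ by
$$
B_\bs^\omega:=\Phi^\omega_{(s_0,\ldots,s_q)}-\Phi^\omega_{(s_1,\ldots,s_{q+1})},
\qquad\text{where}\quad
\Phi^\omega_\bs(t):=\frac{\int_{-\infty}^tB^\omega_\bs}{\int_\RR B^\omega_\bs}.
$$
If all the knots in $\bs$ coincide, $\Phi^\omega_\bs$ is the indicator function of $[s_0,\infty)$.\footnote{This is the customary convention for vanishing denominators. It is the reading of \cite[Definition 3.1]{Roman} that gives the supports and the partition of unity stated there.}
\end{definition}

The only fact we take from spline theory is the one that makes this definition meaningful: for $\omega\in W$, the function $B_\bs^\omega$ is non-negative, and its integral is positive unless all its knots coincide \cite{KS,MPS}. Induction on $q$ shows that $B_\bs^\omega$ vanishes outside $[s_0,s_{q+1}]$, that it is of class $C^{q-1}$ away from multiple knots, and that translating the knots translates the function. At a knot, a derivative that does not exist is understood from the right.

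\begin{lemma}\label{lem:shapes}
Fix the degree $q$ and an integer $r\ge0$. Then $(B_\bs^\omega)^{(r)}(t)$ is a continuous function of $\omega\in W$ for fixed $\bs$ and $t$. It is bounded uniformly in $\bs$, in $t$, and in $\omega$ in any compact subset of $W$.
\end{lemma}

\begin{proof}
We claim that, for each integer $l$, the restriction of $(\omega,t)\mapsto B_\bs^\omega(t)$ to $W\times[l,l+1)$ extends to a $C^\infty$ function on $W\times[l,l+1]$. This is clear for $q=1$. The property is preserved by integration in $t$, by division by the smooth positive function $\omega\mapsto\int_\RR B_\bs^\omega$, and by subtraction. The indicator functions in Definition~\ref{def:GB} have it too. The claim follows by induction, and it gives the continuity.

Up to translation there are only $2^{q+1}$ choices of $\bs$, each with at most $q+1$ non-zero pieces. The bound follows by compactness.
\end{proof}

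For $p,n\ge2$, take the knots
$$
t_1=\cdots=t_p=0,\qquad t_{p+1+l}=l/n\quad(0\le l\le n),\qquad t_{n+p+2}=\cdots=t_{n+2p+1}=1 .
$$
The GB-spline basis of degree $p$ and phase $\mu$, with $\mu/n\in W$, is given on $[0,1)$ by
\begin{equation}\label{eq:basis}
N_{j,p}(x):=B^{\mu/n}_{(nt_j,\ldots,nt_{j+p+1})}(nx),\qquad j=1,\ldots,n+p .
\end{equation}
Indeed, the substitution $t=nx$ turns the recursion of \cite[Definition 3.1]{Roman} into that of Definition~\ref{def:GB}.

\section{Cardinal GB-splines and symbols}\label{sec:symbols}

The cardinal GB-spline of degree $p\ge2$ is $\phi_p^\omega:=B^\omega_{(0,1,\ldots,p+1)}$. For these knots, each step of the recursion is a convolution with the indicator function of $[0,1)$, followed by normalization to unit integral. The spline of degree one is symmetric about $1$, and each convolution moves the centre of symmetry by $1/2$. So $\phi_p^\omega$ is symmetric about $(p+1)/2$.

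For $r=0,1,2$ and $k\in\ZZ$, put
$$
b_{p,r}^\omega(k):=(\phi_p^\omega)^{(r)}\Bigl(\frac{p+1}2-k\Bigr).
$$
These are ordinary two-sided derivatives: $\phi_p^\omega$ is of class $C^2$ for $p\ge3$, and for $p=2$ the argument is not a knot. The symmetry gives
\begin{equation}\label{eq:parity}
b_{p,r}^\omega(-k)=(-1)^r\,b_{p,r}^\omega(k).
\end{equation}
The symbols are the real trigonometric polynomials
\begin{equation}\label{eq:symbols}
\begin{gathered}
h_p^\omega(\theta):=\sum_kb_{p,0}^\omega(k)\e^{\ii k\theta},\qquad
g_p^\omega(\theta):=\ii\sum_kb_{p,1}^\omega(k)\e^{\ii k\theta},\\
f_p^\omega(\theta):=-\sum_kb_{p,2}^\omega(k)\e^{\ii k\theta},
\end{gathered}
\end{equation}
as in \cite[(24)--(26)]{Roman}. For $\omega=\alpha>0$ they are denoted there by $h_p^{\mathbb Q_\alpha},g_p^{\mathbb Q_\alpha},f_p^{\mathbb Q_\alpha}$. For $\omega=0$ they are the symbols $h_p,g_p,f_p$ of polynomial B-splines. We shall not need their expansions as infinite series.

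\section{The 1D setting}\label{sec:1D}

On a bounded open interval $\Omega$, consider the operator $Lu=-\kappa u''+\beta u'+\gamma u$, with real coefficients and homogeneous Dirichlet conditions. Let $G$ map $[0,1]$ bijectively onto $\overline\Omega$. With $m:=n+p-2$, the basis functions and the Greville collocation points on the parametric interval are
$$
\psi_j:=N_{j+1,p},\qquad\tau_i:=\frac{t_{i+2}+\cdots+t_{i+p+1}}p,\qquad i,j=1,\ldots,m .
$$
Each $\psi_j$ is twice differentiable at each $\tau_i$, since $\psi_j\in C^2(0,1)$ for $p\ge3$, while for $p=2$ the $\tau_i$ are the midpoints of the mesh intervals. The collocation matrix has the entries $L(\psi_j\circ G^{-1})(G(\tau_i))$. By the chain rule,
\begin{equation}\label{eq:A1}
A_n(i,j)=\bigl(-\hat\kappa\psi_j''+\hat\beta\psi_j'+\hat\gamma\psi_j\bigr)(\tau_i),
\end{equation}
where
$$
\hat\kappa:=\frac{\kappa(G)}{(G')^2},\qquad
\hat\beta:=\frac{\beta(G)+\hat\kappa G''}{G'},\qquad
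\hat\gamma:=\gamma(G).
$$

We let the phase $\mu=\mu_n$ depend on $n$, and assume only that
\begin{equation}\label{eq:phase}
\mu_n/n\in W,\qquad\mu_n/n\longrightarrow\omega\in W .
\end{equation}
The \emph{non-nested case} is $\mu_n=n\alpha$ with $0<\alpha\in W$, and there $\omega=\alpha$. The \emph{nested case} is $\mu_n=\alpha$ with any $\alpha>0$ (and $n>\alpha/\pi$ for trigonometric splines), and there $\omega=0$.

\begin{lemma}\label{lem:entries}
Assume \eqref{eq:phase}, and set $E_{n,r}(i,j):=n^{-r}\psi_j^{(r)}(\tau_i)$ for $r=0,1,2$.
\begin{itemize}
\item[(a)] The numbers $E_{n,r}(i,j)$ are uniformly bounded, and they vanish for $|i-j|\ge p$.
\item[(b)] If $i\rightsquigarrow x\in(0,1)$, then $\tau_i\to x$ and $E_{n,r}(i,i+k)\to b_{p,r}^\omega(k)$ for every $k\in\ZZ$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:basis}, $E_{n,r}(i,j)$ is a value of $(B_\bs^{\mu_n/n})^{(r)}$ for some $\bs$. The phases $\mu_n/n$ and their limit form a compact subset of $W$, so Lemma~\ref{lem:shapes} gives the bound. Moreover $t_{i+2}<\tau_i<t_{i+p+1}$, and $\psi_j$ vanishes outside $[t_{j+1},t_{j+p+2}]$. Hence $\psi_j$ vanishes near $\tau_i$ if $|i-j|\ge p$. This proves (a).

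In (b), for large $n$ all the knots that define $\tau_i$ and $\psi_{i+k}$ are interior ones. Then
$$
n\tau_i=i-\frac{p-1}2,\qquad\psi_{i+k}(y)=\phi_p^{\mu_n/n}(ny-i-k+p).
$$
So $\tau_i\to x$ and $E_{n,r}(i,i+k)=b_{p,r}^{\mu_n/n}(k)$, which tends to $b_{p,r}^\omega(k)$ by Lemma~\ref{lem:shapes}.
\end{proof}

\begin{theorem}\label{th:1D}
Let $p\ge2$, let $\kappa\in C(\overline\Omega)$, and let $\beta,\gamma$ be bounded. Let $G\in C^1([0,1])$, with $G'>0$ on $[0,1]$ and $G''$ bounded. Under \eqref{eq:phase},
$$
\{n^{-2}A_n\}\sim_\lambda\frac{\kappa(G(x))}{G'(x)^2}\,f_p^\omega(\theta).
$$
In particular, the factor $f_p^\omega$ is $f_p^{\mathbb Q_\alpha}$ in the non-nested case and $f_p$ in the nested case.
\end{theorem}

\begin{proof}
By \eqref{eq:A1},
$$
n^{-2}A_n(i,j)=-\hat\kappa(\tau_i)E_{n,2}(i,j)+\frac{\hat\beta(\tau_i)}nE_{n,1}(i,j)+\frac{\hat\gamma(\tau_i)}{n^2}E_{n,0}(i,j).
$$
Here $\hat\kappa$ is continuous on $[0,1]$, and $\hat\beta,\hat\gamma$ are bounded. By Lemma~\ref{lem:entries}, conditions (i) and (ii) of Theorem~\ref{th:band} hold with $c_k(x)=-\hat\kappa(x)b_{p,2}^\omega(k)$. Condition (iii) is \eqref{eq:parity}, and $\sum_kc_k(x)\e^{\ii k\theta}=\hat\kappa(x)f_p^\omega(\theta)$ by \eqref{eq:symbols}.
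\end{proof}

\section{The multivariate setting}\label{sec:mD}

On a bounded domain $\Omega\subset\RR^d$, consider the operator with real coefficients
$$
Lu=-\tr(KD^2u)+\bbeta\cdot\nabla u+\gamma u ,
$$
again with homogeneous Dirichlet conditions. The operator $-\nabla\cdot K\nabla u+\boldsymbol\phi\cdot\nabla u+\gamma u$ has this form, with $\bbeta=\boldsymbol\phi-\operatorname{div}K$.

Fix degrees $p_\ell\ge2$ and a row vector $\bnu=(\nu_1,\ldots,\nu_d)$ with positive entries. Let $n\to\infty$ through integers for which all $n_\ell:=\nu_\ell n$ are integers. In direction $\ell$ we use hyperbolic or trigonometric GB-splines of degree $p_\ell$ on $n_\ell$ intervals. We assume that their phases, divided by $n_\ell$, satisfy \eqref{eq:phase} with limit $\omega_\ell$. The basis functions $\psi_\bj$ are the tensor products of the univariate ones, and the points $\btau_\bi$ form the product of the Greville grids, so that $m_\ell=n_\ell+p_\ell-2$. Given a geometry map $\bG$, the collocation matrix is
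$$
A_n(\bi,\bj):=L(\psi_\bj\circ\bG^{-1})(\bG(\btau_\bi)).
$$

Let $\rho(\bx)$ be the distance from $\bx$ to $\partial\hat\Omega$. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] $K$ is symmetric and continuous on $\overline\Omega$, and $\gamma$ is bounded.
\item[(A2)] $\bG:[0,1]^d\to\overline\Omega$ is a $C^1$ bijection whose Jacobian $J$ is invertible on $[0,1]^d$. It is twice differentiable at the collocation points, so that $A_n$ is defined.
\item[(A3)] $\rho\,\bigl(|\bbeta(\bG)|+|D^2\bG|\bigr)$ is bounded at the collocation points, uniformly in $n$.
\end{itemize}
Condition (A3) holds in particular when $\bbeta$ and $D^2\bG$ are bounded, as they are in the univariate theorems.

Write $f_\ell,g_\ell,h_\ell$ for the symbols \eqref{eq:symbols} of direction $\ell$, with degree $p_\ell$ and phase $\omega_\ell$, evaluated at $\theta_\ell$. Define the $d\times d$ matrix $H^\bomega(\btheta)$ by
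$$
H^\bomega_{\ell\ell}:=f_\ell\prod_{l\ne\ell}h_l,\qquad
H^\bomega_{\ell\ell'}:=g_\ell\,g_{\ell'}\prod_{l\ne\ell,\ell'}h_l\quad(\ell\ne\ell').
$$

\begin{theorem}\label{th:mD}
In this setting, under {\rm(A1)--(A3)},
\begin{equation}\label{eq:symbolmD}
\{n^{-2}A_n\}\sim_\lambda\sigma:=\bnu\,\bigl(J^{-1}K(\bG)J^{-T}\circ H^\bomega\bigr)\,\bnu^T,
\end{equation}
where $\circ$ is the Hadamard product. In particular, fixed phases $\alpha_\ell$ (the nested case) give $\bomega=\mathbf0$, and phases $n_\ell\alpha_\ell$ (the non-nested case) give $\bomega=(\alpha_1,\ldots,\alpha_d)$.
\end{theorem}

\begin{proof}
If $\hat u=u(\bG)$, the chain rule gives $\nabla\hat u=J^T\nabla u$ and $D^2\hat u=J^T(D^2u)J+\sum_\ell(\partial_\ell u)D^2G_\ell$. Therefore, at the collocation points,
$$
(Lu)(\bG)=-\tr(\hat KD^2\hat u)+\hat\bbeta\cdot\nabla\hat u+\gamma(\bG)\hat u=:\sum_{|\br|\le2}a_\br\,\partial^\br\hat u ,
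$$
where
$$
\hat K:=J^{-1}K(\bG)J^{-T},\qquad
\hat\bbeta:=J^{-1}\Bigl(\bbeta(\bG)+\bigl[\tr(\hat KD^2G_\ell)\bigr]_{\ell=1}^d\Bigr).
$$
With the numbers of Lemma~\ref{lem:entries} for each direction, and with $\bnu^\br:=\prod_\ell\nu_\ell^{r_\ell}$, we obtain
\begin{equation}\label{eq:Ad}
n^{-2}A_n(\bi,\bj)=\sum_{|\br|\le2}n^{|\br|-2}a_\br(\btau_\bi)\,\bnu^\br\prod_{\ell=1}^dE_{n_\ell,r_\ell}(i_\ell,j_\ell).
\end{equation}

The coefficients $a_\br$ with $|\br|=2$ are continuous on $[0,1]^d$, and $a_{\mathbf0}$ is bounded. For $|\br|=1$, (A3) gives $|a_\br(\btau_\bi)|\le C/\rho(\btau_\bi)$. The extreme Greville points in direction $\ell$ lie at distance $1/(p_\ell n_\ell)$ from the endpoints. Hence $n^{-1}a_\br(\btau_\bi)$ is uniformly bounded. It tends to zero when $\bi\rightsquigarrow\bx\in\hat\Omega$, because then $\rho(\btau_\bi)\to\rho(\bx)>0$.

By Lemma~\ref{lem:entries}, conditions (i) and (ii) of Theorem~\ref{th:band} hold with
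$$
c_\bk(\bx)=\sum_{|\br|=2}a_\br(\bx)\,\bnu^\br\prod_{\ell=1}^db_{p_\ell,r_\ell}^{\omega_\ell}(k_\ell).
$$
By \eqref{eq:parity}, changing $\bk$ to $-\bk$ multiplies each term by $(-1)^{|\br|}=1$. This is condition (iii).

It remains to compute $\sum_\bk c_\bk\e^{\ii\bk\cdot\btheta}$. By \eqref{eq:symbols}, the $\ell$-th factor of the product becomes $h_\ell$, $-\ii g_\ell$ or $-f_\ell$, according as $r_\ell=0$, $1$ or $2$. So the term $-\hat K_{\ell\ell'}\partial_\ell\partial_{\ell'}$ of the operator contributes $\nu_\ell\nu_{\ell'}\hat K_{\ell\ell'}H^\bomega_{\ell\ell'}$, both for $\ell=\ell'$ and for $\ell\ne\ell'$. Summing over $\ell,\ell'$ gives \eqref{eq:symbolmD}.
\end{proof}

\begin{remark}\label{rem:needed}
Section 7 of \cite{Roman} asks only that $\bG\in C^1$ and $K\in C^1(\Omega)\cap C(\overline\Omega)$, and it does not repeat the univariate bounds that (A3) replaces. With no such bound the conclusion is false, as the following example shows.

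Enumerate the rationals of $(0,1)$ as $\zeta_1,\zeta_2,\ldots$, and set
$$
u_l(x):=2^{-l-1}\sin\bigl(\vartheta_l(x-\zeta_l)\bigr)\prod_{j<l}(x-\zeta_j)^2,\qquad
G_1(x):=\int_0^x\Bigl(1+\sum_{l\ge1}u_l\Bigr).
$$
Then $G_1\in C^1([0,1])$ and $G_1'\ge1/2$. Since $\sum_{l>j}u_l(x)=O((x-\zeta_j)^2)$, the derivative $G_1''(\zeta_j)$ exists and equals $u_1'(\zeta_j)+\cdots+u_j'(\zeta_j)$. The last term is a non-zero multiple of $\vartheta_j$. We can thus choose $\vartheta_1,\vartheta_2,\ldots$ successively so that $G_1''(\zeta_j)$ is the reduced denominator of $\zeta_j$.

Take $L=-\Delta$, all $p_\ell=2$, all $\nu_\ell=1$, and $\bG(\bx)=(G_1(x_1),x_2,\ldots,x_d)$. Then (A1) and (A2) hold. If $n$ is a power of two, the Greville points $\tau_i=(2i-1)/(2n)$ have reduced denominator $2n$, so the first-order coefficient satisfies $n^{-1}\hat\beta_1(\btau_\bi)=2/G_1'(\tau_{i_1})^3$. Along these $n$, formula \eqref{eq:Ad} shows that (i) and (ii) still hold, but now
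$$
\sum_\bk c_\bk\e^{\ii\bk\cdot\btheta}=\sigma-\ii\eta,\qquad
\eta:=2\,G_1'(x_1)^{-3}g_1h_2\cdots h_d .
$$
The real function $\eta$ is not identically zero, because $b_{2,1}^\omega(1)>0$ and $b_{2,0}^\omega(0)>0$. Step 1 in the proof of Theorem~\ref{th:band} does not use (iii), and it gives
$$
\Re\,\frac1{d_n}\sum_j\lambda_j(n^{-2}A_n)^2\longrightarrow\langle\sigma^2\rangle-\langle\eta^2\rangle<\langle\sigma^2\rangle .
$$
These eigenvalues are uniformly bounded, so \eqref{eq:distr} fails for a test function equal to $z^2$ on a large disc.
\end{remark}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of Theorems~\ref{th:1D} and~\ref{th:mD}, the symbol of a GB-spline collocation matrix is the Fourier series of its limiting interior stencil. The stencil is even because only derivatives of order two survive the normalization by $n^{-2}$, and this forces all but a vanishing fraction of the eigenvalues towards the real axis. The boundary rows matter only through the boundedness of their entries, and the phases only through the limit \eqref{eq:phase}.

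The argument does need bounded entries. We make no claim about geometry maps with a singular Jacobian, or about first-order coefficients, including those that come from $\operatorname{div}K$, which grow faster at the boundary than (A3) allows.

\end{document}
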